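# HOW MUCH OF A PROMPT CAN CONDITIONAL VENDI SEE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Vendi is used to measure within-prompt diversity when each prompt has only one output. We ask what the order-one score can achieve under the best prompt kernel, for $n$ independent prompts and $d$-dimensional output features. Suppose prompts have $p$ independent attributes and the kernel is fixed in advance. A generator that reads one attribute and its prompt-ignoring shuffle then receive expected scores within $O(\log d\,\sqrt{\log(np)/p})$, on average over the attribute. For bounded $d$, the resulting threshold $\log n=o(p)$ is sharp. For uniform prompts on a sphere and rotation-invariant kernels, the two scores merge for every generator with bounded $d$. On arbitrary prompt spaces, with $d$ fixed, the best kernel is equivalent to the best partition of the prompts, up to polynomial losses in accuracy. This holds even for kernels fitted to the observed prompts. A different closed-form score, computed from the same two Gram matrices, is consistent for every generator when the kernel's function space is dense and contains the constants. For generators that copy one of $p$ random bits, it needs $O(p)$ prompts, while conditional Vendi needs $2^{\Omega(p)}$ with every kernel.

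## 1 Introduction

One generator copies a single binary attribute of its prompt. Another tosses a fair coin. Their outputs have the same marginal law, but their within-prompt entropies are zero and $\log2$. A conditional diversity score should tell them apart.

Repeated outputs at each prompt make this easy. Training corpora and the ground truth of an inverse problem, however, usually provide one output per condition. Conditional Vendi is applied to such data by subtracting the kernel entropy of the prompts from that of the pairs (Jalali et al., 2026; Wu & Farnia, 2026). Anonymous (2026) showed that overlapping prompt features inflate this score, and that sharpening the kernel on distinct prompts drives it to zero. That analysis leaves open whether some well-chosen kernel avoids both errors at a feasible sample size.

We answer this question for the order-one score, with independent prompts and finite-dimensional output features. The contributions are:

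1. **Blindness in high dimension.** For every kernel fixed in advance, the expected score responds to dependence only through a few copies of a prompt encoding of dimension polynomial in $n$. With $p$ independent attributes and $\log n=o(p)$, the two generators above receive asymptotically equal scores for most attributes. For uniform spherical prompts, rotation-invariant kernels and bounded output dimension, every generator scores asymptotically like its shuffle.
2. **Kernels and partitions.** On any prompt space, with fixed output dimension, a fixed kernel responds to dependence only if a partition into polynomially many cells does. A kernel fitted to the prompts is accurate on a generator family and a fair coin only if a partition into $n$ cells is approximately accurate on that family. Both statements have converses.
3. **A replacement score.** Using a regression hat matrix gives a closed-form estimator of within-prompt entropy. For generators that read a bounded number of coordinates of a uniform binary prompt, its sample complexity is polynomial in $p$.

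Logarithms are natural throughout.

## 2 Targets and Related Work

Prompts have law $\mu$ on a standard Borel space. We identify an output with its feature, a unit vector $X\in\mathbb R^d$ with $d\ge2$. A generator is a probability kernel $y\mapsto Q_y$. With $S$ denoting von Neumann entropy, the target is

$$\rho_y=\mathbb E_{Q_y}XX^\top,\qquad H_{\rm post}(Q)=\mathbb E\,S(\rho_Y).$$

A bank consists of $n\ge2$ independent pairs $(Y_a,X_a)$. Let $K_{ab}=\langle X_a,X_b\rangle$, and let $L$ be positive semidefinite with unit diagonal. The log conditional Vendi score is

$$\widehat G=S\big((K\circ L)/n\big)-S(L/n).$$

A *fixed kernel* sets $L_{ab}=\langle\psi(Y_a),\psi(Y_b)\rangle$. Here $\psi$ is any measurable unit-norm map into a separable real Hilbert space, chosen before the bank is drawn. It may depend on $\mu$ and $n$, and may include a pretrained encoder. An *adaptive rule* lets $L$ be any measurable function of $Y_1,\dots,Y_n$.

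The *shuffle* $Q^0$ ignores the prompt and samples from the output marginal of $Q$. The *signal* of a fixed kernel is

$$\operatorname{Sig}_n(Q)=\big|\mathbb E\widehat G(Q^0)-\mathbb E\widehat G(Q)\big|.$$

An accurate score would have signal $S(\rho_A)-H_{\rm post}$, where $\rho_A=\mathbb E\rho_Y$. This is the Vendi information gain of Nguyen & Dieng (2025).

A *family* is a jointly measurable random generator $Q^\theta$, with $\theta$ independent of the prompts. The kernel or rule may depend on the law of $\theta$ but not on its value. For a finite measurable partition with cell label $Z=Z(Y)$, write $H_Z=\mathbb E\,S(\mathbb E[\rho_Y\mid Z])$. Concavity gives $H_Z\ge H_{\rm post}$.

**Position within existing work.** The score combines matrix-based conditional entropy (Sánchez Giraldo et al., 2014) with the Vendi score (Friedman & Dieng, 2022). Its finite-sample underestimation is studied by Wu & Farnia (2026). Anonymous (2026) identify the population gap from $H_{\rm post}$ as a conditional mutual information, bound it on finite catalogues, and give a sufficient regime for pooling continuous conditions. We prove finite-sample limits that hold over all kernels.

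The signal is also the expected change in matrix-based mutual information under shuffling. Skean et al. (2023) use a permutation version of this difference as a learning objective, and Wickstrøm et al. (2019) motivate matrix-based estimators as a way around the curse of dimensionality. High-dimensional limitations are known for local kernel machines (Bengio et al., 2005) and for kernel tests (Ramdas et al., 2015). Our attribute and partition bounds assume no locality of the kernel.

Several ideas in the proofs are borrowed. The attribute bound uses the argument for random access codes (Nayak, 1999). Spherical hypercontractivity was used for a related communication problem by Klartag & Regev (2011). Converting a quantum encoding into a classical one through the pretty good measurement follows König & Terhal (2008) and Boddu et al. (2023). Section 5 is an operator-valued analogue of the least-squares representation of relative entropy in Bach (2026), in the tradition of Kosaki (1986). The main new step is Theorem 3.1, which makes communication bounds applicable to the finite-sample score.

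## 3 The score sees a short encoding of the prompt

When a kernel's effective rank is comparable to $n$ or larger, the expected score is not determined by the population covariance. Population inequalities therefore do not control it. The following reduction covers every rank and bandwidth. Put $c_d=4+4\log(d+2)$.

**Theorem 3.1 (Few-copy bound).** *Fix $\mu$, a fixed kernel, $n\ge2$ and $\eta\in(0,1]$. There are an integer $N\le4(n/\eta)^4$ and measurable maps $y\mapsto\sigma_k(y)$ into density matrices of dimension $N^k$, for $k\ge1$, with the following property. For any generator, let*

$$\omega_k=\mathbb E\big[(XX^\top)^{\otimes k}\otimes\sigma_k(Y)\big],\qquad \beta_k=\big\|\omega_k^{1/2}-(\omega_k^0)^{1/2}\big\|_2,$$

*where $\omega_k^0$ is the product of the two marginals of $\omega_k$. Then*

$$\operatorname{Sig}_n(Q)\le6\eta+c_d\,\beta_1+\sum_{k\ge2}\frac{\beta_k}{k(k-1)}.\tag{1}$$

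The maps $\sigma_k$ do not depend on the generator. The proof expands the effect of adding one sample into tests on $k$ copies of that sample. For $k\ge2$, the tests have norm at most $1/(k(k-1))$, whatever the rest of the bank contains. The single-copy term can be of order $\log n$, but subtracting a prompt-only term leaves a second moment controlled by $d$. Appendix B gives the details.

**Theorem 3.2 (Blindness in high dimension).**

*(a) Let $U_1,\dots,U_p$ be independent measurable functions of the prompt. Suppose $Q^\theta_y$ depends on $y$ only through $(U_i)_{i\in\mathcal I_\theta}$, and $\Pr(i\in\mathcal I_\theta)\le\kappa$ for every $i$, where $0<\kappa\le1$. Then every fixed kernel satisfies*

$$\mathbb E_\theta\operatorname{Sig}_n(Q^\theta)\le22\log(d+2)\sqrt{\kappa\log(2n/\kappa)}.$$

*(b) Let $\mu$ be uniform on the unit sphere of $\mathbb R^p$, $p\ge3$, and suppose $\delta=\log(2np)/p\le1$. For every rotation-invariant fixed kernel and every generator,*

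$$\operatorname{Sig}_n(Q)\le C\log(d+2)\sqrt{d\log(3/\delta)}\;\delta^{1/4},$$

*where $C$ is universal. If outputs take at most $m\ge2$ values, $d\log(3/\delta)$ can be replaced by $\log m$.*

Appendix C proves both parts. In part (b), the generator may be any deterministic function of the whole prompt.

**The threshold is sharp.** The *copy family* has $Y$ uniform on $\{-1,1\}^p$ and $\theta$ uniform on $\{1,\dots,p\}$. It outputs $e_1$ or $e_2$ in $\mathbb R^2$ according to the sign of $Y_\theta$. Its target is zero and its shuffle is a fair coin. Part (a), with $\kappa=1/p$, makes the average signal vanish whenever $\log n=o(p)$.

Conversely, exact matching on the first $j$ coordinates has average signal at least $(j/p)\log2-2^j/n$, by Theorem 4.1 below. Take $j=\min\{p,\lfloor\frac12\log_2n\rfloor\}$. As $p\to\infty$, the best average signal therefore tends to zero if and only if $\log n=o(p)$.

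These conclusions extend to realised scores as $n\to\infty$. Replacing one pair changes each entropy in $\widehat G$ by at most the binary entropy $h_2(1/n)$ (Anonymous, 2026, proof of Proposition D.2). For a fixed kernel, the standard deviation of $\widehat G$ is thus at most $(1+\log n)/\sqrt n$.

**Part (b) needs a restriction on $d$.** Take $X=Y$, the linear prompt kernel and $n=p^3$. The joint covariance has one eigenvalue $1/p$, and its other nonzero eigenvalues equal $2/(p(p+2))$. Its entropy is $2\log p-\log2+o(1)$, against $2\log p$ after shuffling. Both sampling biases vanish by Proposition D.1 of Anonymous (2026). Hence the signal tends to $\log2$ although $\delta\to0$.

## 4 Comparing the best kernel with the best partition

This section makes no assumption on the geometry of the prompts or the smoothness of the generators. The first result concerns whether the score responds to dependence at all.

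**Theorem 4.1 (Sensitivity).** *For every $d$ and $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $(d,\varepsilon)$, such that the following holds for all $\mu$, all families and all $n\ge2$. If a fixed kernel has $\mathbb E_\theta\operatorname{Sig}_n\ge\varepsilon$, then some partition with at most $n^C$ cells has average Shannon information $\mathbb E_\theta I(X:Z)\ge c$.*

*Conversely, exact matching on a partition with $M$ cells has*

$$\operatorname{Sig}_n(Q)\ge S(\rho_A)-H_Z-(d-1)M/n.$$

For categorical outputs with orthonormal features, $S(\rho_A)-H_Z=I(X:Z)$. The two directions then match up to a polynomial change in the budget and a change in the constant signal level.

The second result concerns accuracy. A score that is identically zero is exact on deterministic generators, so we also require accuracy on the fair coin. Let $n^*(\varepsilon)$ be the least $n$ for which some adaptive rule satisfies

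$$\mathbb E_\theta\mathbb E\big|\widehat G(Q^\theta)-H_{\rm post}(Q^\theta)\big|\le\varepsilon,\qquad\mathbb E\big|\widehat G(\text{coin})-\log2\big|\le\varepsilon.$$

Let $M^*(\varepsilon)$ be the least number of cells in a partition with $\mathbb E_\theta[H_Z-H_{\rm post}]\le\varepsilon$.

**Theorem 4.2 (Accuracy).** *There is $C_d$, depending only on $d$, such that for every $\mu$, every family and $0<\varepsilon<1/2$,*

$$M^*\big(C_d\,\varepsilon^{1/17}\big)\le n^*(\varepsilon)\le\left\lceil\max\left\{\frac{4d\,M^*(\varepsilon/2)}{\varepsilon},\ \frac{16\log^2(d+2)}{\varepsilon^2}\right\}\right\rceil.$$

Appendix D proves both theorems. The lower bound covers any bandwidth selection, sharpening or metric learning that uses only the prompts. For the copy family, $\sum_iH(Y_i\mid Z)\ge p\log2-\log M$, so $M^*(\varepsilon)\ge2^pe^{-\varepsilon p}$ and

$$n^*(\varepsilon)\ge2^{(1-O(\varepsilon^{1/17}))p}.\tag{2}$$

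At small error, no kernel improves the exponent of waiting for exact repeats of the prompt.

## 5 A replacement using the same Gram matrices

The copy family is easy for regression, so the exponential cost comes from the way $\widehat G$ uses $L$. Let $P$ be a symmetric matrix determined by the prompts, with $0\preceq P\preceq I$ and the all-ones vector in its range. Define

$$\widehat H_P=-\frac1n\operatorname{Tr}\big[K\log(K\circ P)\big].\tag{3}$$

The logarithm is taken on the range of $K\circ P$, which contains the range of $K$. If $P$ averages the whole bank, (3) is the log Vendi score. If $P$ averages within cells, (3) is the grouped entropy, which equals $\widehat G$ under exact matching. We take $P$ to be a regression hat matrix. Write

$$R_s(y)=\rho_y(\rho_y+sI)^{-1},\qquad s>0.$$

**Theorem 5.1 (Hat-matrix score).** *In (a) and (b), let $P=L(L+\lambda I)^{-1}$, $\lambda>0$, for a fixed kernel whose reproducing kernel Hilbert space $\mathcal H$ contains the constants.*

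*(a) Suppose the kernel does not change with $n$ and $\mathcal H$ is dense in $L^2(\mu)$. If $\lambda\to\infty$ and $\lambda/n\to0$, then $\mathbb E|\widehat H_P-H_{\rm post}|\to0$ for every generator.*

*(b) Suppose $B=\int_0^\infty\|R_s\|_{\mathcal H}^2\,ds<\infty$, where the squared norm is summed over matrix entries. Then*

$$\mathbb E|\widehat H_P-H_{\rm post}|\le\frac{2\lambda B}{n}+\frac{d-1}{\lambda}+\frac{\log(d+2)}{\sqrt n}.$$

*(c) Suppose an $M$-dimensional function space contains the constants and all entries of all $R_s$. Let $P$ project orthogonally onto its evaluations at the prompts. Then*

$$0\le H_{\rm post}-\mathbb E\widehat H_P\le\frac{(d-1)M}{n},\qquad\mathbb E|\widehat H_P-H_{\rm post}|\le\frac{(d-1)M}{n}+\frac{\log(d+2)}{\sqrt n}.$$

**Corollary 5.2 (Exponential separation).** *Let $\mu$ be uniform on $\{-1,1\}^p$, and use the Gaussian kernel $\exp(-\|y-z\|^2/(4p))$ with $\lambda=\frac12\sqrt{dn/(3p)^r}$. Every generator that depends on at most $r$ coordinates satisfies*

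$$\mathbb E|\widehat H_P-H_{\rm post}|\le5\sqrt{d(3p)^r/n}.$$

Appendix E gives the proofs. The bandwidth here is the root-mean-square distance between prompts. On the copy family and the coin, (3) reaches error $\varepsilon$ with $O(p/\varepsilon^2)$ prompts, without knowing the relevant coordinate. Conditional Vendi requires the sample size in (2) with this or any other prompt kernel.

## 6 Discussion and Limitations

With one output per prompt and fixed output dimension, conditional Vendi measures within-prompt diversity when the prompts can be grouped into a manageable number of nearly homogeneous cells. Kernel design cannot remove that requirement. In the high-dimensional settings of Theorem 3.2, the score is almost unchanged by destroying the dependence between prompts and outputs. Subtracting a shuffled baseline therefore does not correct it.

The constants are large, so the bounds establish scaling laws and do not certify conclusions about existing banks. Blindness concerns the value of the score. A permutation test may still detect a vanishing difference. On the copy family, the best signal is only located between orders $\log n/p$ and $\sqrt{\log(np)/p}$ in the subexponential regime with $n\ge p^2$. The exponent $1/17$ is not optimised.

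Adaptive rules are covered only by Theorem 4.2, and they may not use the outputs. Other Rényi orders, truncated scores and infinite-dimensional output features are not treated. The hat-matrix score has not been tested empirically and is not claimed to be minimax. When repeated outputs can be generated, direct grouping remains available and these lower bounds do not apply.

## References

Anonymous. When does conditional Vendi measure posterior diversity? Under review at ICLR 2027, 2026.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89:4816–4819, 1992.

Y. Bengio, O. Delalleau, and N. Le Roux. The curse of highly variable functions for local kernel machines. *NIPS*, 2005.

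N. G. Boddu, R. Jain, and H.-H. Lin. On relating one-way classical and quantum communication complexities. *Quantum*, 2023. arXiv:2107.11623.

F. Dupuis and O. Fawzi. Entropy accumulation with improved second-order term. *IEEE Trans. Inf. Theory*, 65, 2019.

D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. arXiv:2210.02410, 2022.

M. Jalali, A. Ospanov, A. Gohari, and F. Farnia. Conditional Vendi score: Prompt-aware diversity evaluation for generative AI models and LLMs. *AISTATS*, 2026.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

R. König and B. Terhal. The bounded-storage model in the presence of a quantum adversary. *IEEE Trans. Inf. Theory*, 54, 2008.

H. Kosaki. Relative entropy of states: A variational expression. *J. Operator Theory*, 16, 1986.

M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel. On quantum Rényi entropies: A new generalization and some properties. *J. Math. Phys.*, 54, 2013.

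A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

Q. Nguyen and A. B. Dieng. Vendi information gain: An alternative to mutual information for science and machine learning. arXiv:2505.09007, 2025.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.*, 16, 1970.

A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *AAAI*, 2015.

L. G. Sánchez Giraldo, M. Rao, and J. C. Príncipe. Measures of entropy from data using infinitely divisible kernels. arXiv:1211.2459, 2014.

O. Skean, J. K. Hoyos Osorio, A. J. Brockmeier, and L. G. Sánchez Giraldo. DiME: Maximizing mutual information by a difference of matrix-based entropies. arXiv:2301.08164, 2023.

D. Sutter, O. Fawzi, and R. Renner. Universal recovery map for approximate Markov chains. *Proc. R. Soc. A*, 472, 2016. arXiv:1504.07251.

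K. Wickstrøm, S. Løkse, M. Kampffmeyer, S. Yu, J. Príncipe, and R. Jenssen. Information plane analysis of deep neural networks via matrix-based Rényi's entropy and tensor kernels. arXiv:1909.11396, 2019.

A. Winter. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.*, 347, 2016.

Y. Wu and F. Farnia. Do large language models capture the diversity in their training data? arXiv:2609.02275, 2026.

**Guide to the appendices.** Appendix A lists the external results used. Appendix B proves the few-copy bound, and Appendix C derives blindness from it. Appendix D compares kernels with partitions. Appendix E analyses the hat-matrix score and is independent of Appendices B–D.

## A Standard inequalities

Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of matrices are Schatten norms. Inverses of singular matrices are taken on their supports. If vectors $\psi_a$ have Gram matrix $L$, then $\widehat G$ is the conditional entropy $S(A|B)$ of

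$$\widehat\rho=\frac1n\sum_aX_aX_a^\top\otimes\psi_a\psi_a^\top.$$

We use joint convexity and data processing for the relative entropy $D$, together with the following facts.

**(F1) Continuity** (Winter, 2016). If two states have trace distance $\frac12\|\cdot\|_1$ at most $t$ and $\dim A=d$, their conditional entropies differ by at most

$$F_d(t)=2t\log d+(1+t)\log(1+t)-t\log t.$$

The system $B$ may be trivial. The function $F_d$ is increasing and concave, and $F_d(t)\le2t\log d+2\sqrt t$.

**(F2) Distances** (Powers & Størmer, 1970; Müller-Lennert et al., 2013). For states $\omega,\tau$ and $\beta=\|\omega^{1/2}-\tau^{1/2}\|_2$,

$$\tfrac12\|\omega-\tau\|_1\le\beta\le\sqrt2,\qquad\beta^2\le\min\{\|\omega-\tau\|_1,\,D(\omega\|\tau)\}.$$

If $\omega$ is supported within $\tau$, then $D(\omega\|\tau)\le\log\operatorname{Tr}(\omega\tau^{-1/2}\omega\tau^{-1/2})$.

**(F3) Universal recovery** (Sutter et al., 2016, Theorem 2.1). For every state $\omega_{BJ}$ there is a channel $\mathcal R_{B\to BJ}$ such that, for every extension $\omega_{ABJ}$, the root fidelity between $\omega_{ABJ}$ and $\mathcal R(\omega_{AB})$ is at least $e^{-I(A:J|B)/2}$. By the Fuchs–van de Graaf inequality,

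$$\|\omega_{ABJ}-\mathcal R(\omega_{AB})\|_1\le2\sqrt{I(A:J|B)}.$$

**(F4) Spherical hypercontractivity** (Beckner, 1992). If $q=\sum_jq_j$ is the spherical harmonic expansion of $q\in L^2$ and $0\le r\le1$, then $\sum_jr^j\|q_j\|_{L^2}^2\le\|q\|_{L^{1+r}}^2$.

**Lemma A.1.** *If $\mathbb Ee^\zeta\le d$ and $\mathbb Ee^{-\zeta}\le1$, then $\mathbb E\zeta^2\le\log^2(d+2)$.*

*Proof.* We have $|\zeta|\le\log(e^\zeta+e^{-\zeta}+1)$. The argument of the logarithm is at least 3, and $\log^2$ is concave on $[e,\infty)$. Apply Jensen's inequality. □

## B Proof of the few-copy bound

### B.1 Reduction to polynomial dimension

**Lemma B.1.** *There is a unit vector $\widetilde\psi(y,\xi)\in\mathbb R^N$, with $N\le4(n/\eta)^4$ and an independent seed $\xi$ for each sample, whose signal differs from that of $\psi$ by at most $6\eta$ for every generator.*

*Proof.* Put $N_0=\lceil(n/\eta)^4\rceil$. Let $\Pi$ project onto the leading $N_0$ eigenvectors of $\rho_B=\mathbb E\psi\psi^\top$, padding the space if necessary. The remaining eigenvalues are at most $1/N_0$. For $\xi$ uniform on $\{1,\dots,N_0\}$, set

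$$\widetilde\psi(y,\xi)=\Pi\psi(y)\oplus\|\Pi^\perp\psi(y)\|\,e_\xi,\qquad N=2N_0.$$

The Gram matrices $L$ and $\widetilde L$ have equal diagonals. For $a\ne b$,

$$\mathbb E(L_{ab}-\widetilde L_{ab})^2\le2\operatorname{Tr}\big[(\Pi^\perp\rho_B\Pi^\perp)^2\big]+2/N_0\le4/N_0.$$

Since $|K_{ab}|\le1$, we have $\|K\circ(L-\widetilde L)\|_1\le\sqrt n\,\|L-\widetilde L\|_2$. The expected trace distance between the normalised joint Gram matrices is therefore at most $\sqrt{n/N_0}\le\eta^2n^{-3/2}$. By (F1) in dimension $n$, their expected entropies differ by at most $F_n(\eta^2n^{-3/2})\le3\eta$. Apply this to $Q$ and $Q^0$. The prompt entropy cancels in the signal. □

### B.2 The effect of one sample

For $V\succeq0$ and $x\ge0$, define

$$\Phi(V)=\operatorname{Tr}V\log V,\qquad\gamma(x)=\int_0^\infty\frac{x}{(x+s)(1+s)}\,ds.$$

**Lemma B.2.** *For every $V\succeq0$ there are operators $0\preceq T_k(V)\preceq I/(k(k-1))$, $k\ge2$, such that every unit vector $v$ satisfies*

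$$\Phi(V+vv^\top)-\Phi(V)=\langle v,\gamma(V)v\rangle+\sum_{k\ge2}\langle v^{\otimes k},T_k(V)v^{\otimes k}\rangle.$$

*Moreover, $0\preceq\gamma(V+vv^\top)-\gamma(V)\preceq I$.*

*Proof.* Use the identity

$$x\log x=\int_0^\infty\big[x\log(1+1/s)-\log(1+x/s)\big]\,ds.$$

Write $E_s=V(V+s)^{-1}$ and $u_s=\langle v,(V+s)^{-1}v\rangle=(1-\langle v,E_sv\rangle)/s$. The matrix determinant lemma gives

$$\Phi(V+vv^\top)-\Phi(V)=\int_0^\infty\log\frac{1+1/s}{1+u_s}\,ds=\int_0^\infty-\log\Big(1-\frac{\langle v,E_sv\rangle}{1+s}\Big)ds.$$

Expand the logarithm into its nonnegative power series. The first term is $\langle v,\gamma(V)v\rangle$. The others correspond to

$$T_k(V)=\frac1k\int_0^\infty\frac{E_s^{\otimes k}}{(1+s)^k}\,ds,$$

and $0\preceq E_s\preceq I$ gives the stated bound.

For the last claim, the Sherman–Morrison formula gives

$$\gamma(V+vv^\top)-\gamma(V)=\int_0^\infty\frac s{1+s}\,\frac{(V+s)^{-1}vv^\top(V+s)^{-1}}{1+u_s}\,ds.$$

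Since $s\|(V+s)^{-1}v\|^2\le u_s\le1/s$, the integrand is positive with norm at most $(1+s)^{-2}$. □

For $V$ on $\mathbb R^d\otimes\mathbb R^N$, let $V_B$ be its partial trace over $\mathbb R^d$, and put $\Gamma(V)=I\otimes\gamma(V_B)-\gamma(V)$. The next lemma is a leave-one-out version of the dimension bound for conditional entropy variance (compare Dupuis & Fawzi, 2019).

**Lemma B.3.** *Let $v_1,\dots,v_n$ be iid tensor products of unit vectors, and let $V'=\sum_{a<n}v_av_a^\top$. Then*

$$\big(\mathbb E\|\Gamma(V')v_n\|^2\big)^{1/2}\le1+\log(d+2).$$

*Proof.* Put $V=V'+v_nv_n^\top$. Lemma B.2, applied to $V'$ and $V'_B$, shows that $\Gamma(V)-\Gamma(V')$ has operator norm at most one. By exchangeability, $\mathbb E\|\Gamma(V)v_n\|^2=\mathbb E\operatorname{Tr}[V\Gamma(V)^2]/n$. It suffices to bound the last trace by $n\log^2(d+2)$.

Let $\Sigma=I\otimes V_B$, so that $V\preceq\Sigma$ and $\operatorname{Tr}\Sigma=dn$. Take eigenpairs $(\lambda_j,w_j)$ of $V$ and $(\lambda_i',w_i')$ of $\Sigma$. The numbers $\pi_{ij}=\lambda_j\langle w_i',w_j\rangle^2/n$ form a probability distribution, and $\pi_{ij}>0$ implies $\lambda_i'>0$. Since

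$$0\le x\gamma'(x)\le\int_0^\infty\frac{x}{(x+s)^2}\,ds=1,$$

we have

$$\frac1n\operatorname{Tr}[V\Gamma(V)^2]=\sum_{i,j}\pi_{ij}\big(\gamma(\lambda_i')-\gamma(\lambda_j)\big)^2\le\mathbb E_\pi\zeta^2,\qquad\zeta=\log(\lambda_i'/\lambda_j).$$

Now $\mathbb E_\pi e^\zeta\le\operatorname{Tr}\Sigma/n=d$. Also $\lambda_jw_jw_j^\top\preceq\Sigma$ implies $\lambda_j\langle w_j,\Sigma^{-1}w_j\rangle\le1$, so $\mathbb E_\pi e^{-\zeta}\le1$. Lemma A.1 completes the proof. □

### B.3 Interpolating between a generator and its shuffle

*Proof of Theorem 3.1.* Take $\widetilde\psi$ from Lemma B.1 and set $\sigma_k(y)=\mathbb E_\xi(\widetilde\psi\widetilde\psi^\top)^{\otimes k}$. Let $\nu_1$ and $\nu_0$ be the laws of $v=X\otimes\widetilde\psi(Y,\xi)$ under $Q$ and $Q^0$. After reordering tensor factors, their means of $(vv^\top)^{\otimes k}$ are $\omega_k$ and $\omega_k^0$.

Draw $n$ iid vectors from $\nu_t=t\nu_1+(1-t)\nu_0$. Let $V$ be the sum of their outer products, and put $f(t)=\mathbb E\Phi(V)/n$. Since $S(V/n)=\log n-\Phi(V)/n$, the signal of $\widetilde\psi$ is $|f(1)-f(0)|$.

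The function $f$ is a polynomial. With $V'$ the sum over $n-1$ samples, differentiation and Lemma B.2 give

$$\begin{aligned}f'(t)&=\mathbb E\int\big[\Phi(V'+vv^\top)-\Phi(V')\big]\,(\nu_1-\nu_0)(dv)\\&=\mathbb E\operatorname{Tr}\big[\gamma(V')(\omega_1-\omega_1^0)\big]+\sum_{k\ge2}\mathbb E\operatorname{Tr}\big[T_k(V')(\omega_k-\omega_k^0)\big].\end{aligned}$$

By (F2), the $k$th term of the sum has absolute value at most $\beta_k/(k(k-1))$.

The states $\omega_1$ and $\omega_1^0$ have the same prompt marginal. We may therefore replace $\gamma(V')$ by $-\Gamma$ in the first term, where $\Gamma=\Gamma(V')$. Write $x=\omega_1^{1/2}$ and $y=(\omega_1^0)^{1/2}$. The identity $x^2-y^2=x(x-y)+(x-y)y$ and Cauchy–Schwarz give

$$\big|\operatorname{Tr}[\Gamma(\omega_1-\omega_1^0)]\big|\le\beta_1\Big(\sqrt{\operatorname{Tr}\omega_1\Gamma^2}+\sqrt{\operatorname{Tr}\omega_1^0\Gamma^2}\Big).$$

Lemma B.3 bounds $\mathbb E\operatorname{Tr}[(t\omega_1+(1-t)\omega_1^0)\Gamma^2]$ by $(1+\log(d+2))^2$. The first term of $f'(t)$ thus has absolute value at most

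$$\beta_1\big(1+\log(d+2)\big)\big(t^{-1/2}+(1-t)^{-1/2}\big).$$

The last factor integrates to 4 on $[0,1]$. Adding the error from Lemma B.1 proves (1). □

## C Blindness in high dimension

Fix $k$. Write $\bar\sigma=\mathbb E\sigma_k(Y)$ and $\tau(y)=\mathbb E_{Q_y}(XX^\top)^{\otimes k}$. We will use $\sum_{k\ge2}\sqrt k/(k(k-1))\le\sum_{j\ge1}j^{-3/2}<3$.

### C.1 Independent attributes

*Proof of Theorem 3.2(a).* For a set $\mathcal I$ of attributes, put

$$\sigma_{\mathcal I}=\mathbb E[\sigma_k(Y)\mid U_{\mathcal I}],\qquad\chi(\mathcal I)=S(\bar\sigma)-\mathbb ES(\sigma_{\mathcal I}).$$

If the generator reads only $\mathcal I$, then $\omega_k=\mathbb E[\tau(Y)\otimes\sigma_{\mathcal I}]$ and $\omega_k^0=\mathbb E[\tau(Y)\otimes\bar\sigma]$. Joint convexity and (F2) give $\beta_k^2\le\chi(\mathcal I)$.

Write $[i]=\{1,\dots,i\}$ and let $\mathcal J\subseteq[i-1]$. By independence, conditioning $(\sigma_{[i]},\sigma_{[i-1]})$ on $U_{\mathcal J\cup\{i\}}$ gives $(\sigma_{\mathcal J\cup\{i\}},\sigma_{\mathcal J})$. Joint convexity yields

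$$\chi(\mathcal J\cup\{i\})-\chi(\mathcal J)=\mathbb ED(\sigma_{\mathcal J\cup\{i\}}\|\sigma_{\mathcal J})\le\chi([i])-\chi([i-1]).$$

Sum over the elements of $\mathcal I_\theta$ in increasing order, and average over $\theta$:

$$\mathbb E_\theta\beta_k^2\le\kappa\,\chi([p])\le\kappa k\log N.$$

Take $\eta=\sqrt\kappa$, so that $\log N\le4\log(2n/\kappa)$. Then (1) gives

$$\mathbb E_\theta\operatorname{Sig}_n\le6\sqrt\kappa+2(c_d+3)\sqrt{\kappa\log(2n/\kappa)}.$$

Both $\log(d+2)$ and $\log(2n/\kappa)$ are at least $\log4$, which gives the constant 22. □

### C.2 A coupling associated with the encoding

Let $Y,Y'$ be independent prompts, and define

$$W(y,z)=\operatorname{Tr}\big[\sigma_k(y)\,\bar\sigma^{-1/2}\sigma_k(z)\,\bar\sigma^{-1/2}\big].$$

This kernel is symmetric and nonnegative, with $\mathbb EW(y,Y')=1$ for almost every $y$. Its integral operator is therefore a contraction on $L^2(\mu)$. It is also the Gram kernel of the matrices $\bar\sigma^{-1/4}\sigma_k(y)\bar\sigma^{-1/4}$, so its rank is at most $N^{2k}$. Consequently,

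$$\mathbb EW(Y,Y')=1,\qquad\mathbb EW(Y,Y')^2\le N^{2k}.\tag{4}$$

### C.3 Arbitrary generators on the sphere

*Proof of Theorem 3.2(b).* First suppose outputs take at most $m$ values. Write $q_x(y)=Q_y(\{x\})$ and $\pi_x=\mathbb Eq_x(Y)$, omitting values with $\pi_x=0$. Put $\sigma^x=\mathbb E[\sigma_k(Y)\mid X=x]$. Joint convexity, (F2) and Jensen's inequality give

$$\beta_k^2\le\sum_x\pi_xD(\sigma^x\|\bar\sigma)\le\log\sum_x\frac{\mathbb E[W(Y,Y')q_x(Y)q_x(Y')]}{\pi_x}.\tag{5}$$

The middle expression is also at most $S(\bar\sigma)\le k\log N$.

Replace $Q_y$ by $Q_{Oy}$ for a Haar-random orthogonal matrix $O$. This leaves the signal and each $\pi_x$ unchanged, so we may average (1) over $O$. Let $t=\langle y,z\rangle$, and let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The addition theorem and Laplace's formula for Gegenbauer polynomials (Atkinson & Han, 2012, Chapter 2) give

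$$\mathbb E_O\,q_x(Oy)q_x(Oz)=\sum_j\|q_{x,j}\|_{L^2}^2\;\mathbb E_\xi\big(t+\mathrm i\xi\sqrt{1-t^2}\big)^j.$$

The complex number has modulus $r\le\min\{1,|t|+|\xi|\}$. By (F4) and $0\le q_x\le1$, the right side is at most $\mathbb E_\xi\,\pi_x^{2/(1+r)}$. Moreover, $\sum_x\pi_x^{(1-r)/(1+r)}\le m^{2r}$. With $b=2\log m$, (5) becomes

$$\mathbb E_O\beta_k^2\le\log\mathbb E\big[W(Y,Y')e^{br}\big].$$

A coordinate of a uniform unit vector in $\mathbb R^j$ has moment generating function at most $e^{a^2/(2j)}$. Hence $\mathbb Ee^{ar}\le4e^{a^2/(p-1)}$ for $a\ge0$. For $u\ge1$, apply Jensen's inequality under the density $W$, then Cauchy–Schwarz and (4):

$$\log\mathbb E[We^{br}]\le\frac1u\log\Big(N^k\sqrt{\mathbb Ee^{2ubr}}\Big)\le\frac\Lambda u+\frac{2ub^2}{p-1},\qquad\Lambda=\log(2N^k).$$

The right side is minimised over $u>0$ at $u=\sqrt{\Lambda(p-1)/2}\,/b$. If this value is below one, the minimum exceeds $2\Lambda$, and the bound $\beta_k^2\le k\log N$ applies instead. In either case,

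$$\mathbb E_O\beta_k^2\le8\log m\,\sqrt{\Lambda/p}.$$

Take $\eta=p^{-1/2}\le\sqrt\delta$. Then $\Lambda\le4k\log(2np)$, so $\mathbb E_O\beta_k\le4\sqrt{\log m}\,(k\delta)^{1/4}$. Equation (1) gives

$$\operatorname{Sig}_n\le6\sqrt\delta+4(c_d+3)\sqrt{\log m}\;\delta^{1/4}.$$

For general outputs, round $X$ to a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. Rounding commutes with shuffling and moves $\widehat\rho$ by trace distance at most $\delta$. By (F1), it changes the signal by at most $2F_d(\delta)\le4\delta\log d+4\sqrt\delta$. This proves the theorem. □

## D Kernels and partitions

Apply Theorem 5.1(c) to the pairs $(Z,X)$ and the space of all functions of the cell label. For exact matching on $M$ cells, it gives

$$0\le H_Z-\mathbb E\widehat G\le\frac{(d-1)M}n,\qquad\mathbb E|\widehat G-H_Z|\le\frac{(d-1)M}n+\frac{\log(d+2)}{\sqrt n}.\tag{6}$$

The first inequality, applied to $Q$ and $Q^0$, proves the converse in Theorem 4.1. The second proves the upper bound in Theorem 4.2. It remains to construct partitions from kernels.

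### D.1 From signal to an informative partition

*Proof of Theorem 4.1.* Take $\eta=\varepsilon/18$ and $k_0=\lceil5/\varepsilon\rceil$. The terms of (1) with $k>k_0$ total at most $\sqrt2/k_0\le\varepsilon/3$. Hence some $k\le k_0$ satisfies

$$\mathbb E_\theta\beta_k\ge\frac{\varepsilon}{3(c_d+1)}.$$

Fix this $k$ and use the notation of Appendix C. Put $f_\theta(y)=\tau(y)-\mathbb E\tau(Y)$ for the generator $Q^\theta$, so that $\|f_\theta(y)\|_2^2\le2$. Then $\Xi=\omega_k-\omega_k^0=\mathbb E[f_\theta(Y)\otimes\sigma_k(Y)]$. For $\Sigma=I\otimes\bar\sigma$, which has trace $d^k$, (F2) and Hölder's inequality give

$$\beta_k^4\le\|\Xi\|_1^2\le d^k\big\|\Sigma^{-1/4}\Xi\,\Sigma^{-1/4}\big\|_2^2=d^k\,\mathbb E\big[W(Y,Y')\langle f_\theta(Y),f_\theta(Y')\rangle\big].$$

Define $b(y,z)=\mathbb E_\theta\langle f_\theta(y),f_\theta(z)\rangle$, so that $|b|\le2$. Jensen's inequality gives

$$\mathbb E[W(Y,Y')b(Y,Y')]\ge\alpha:=d^{-k_0}\Big(\frac{\varepsilon}{3(c_d+1)}\Big)^4.$$

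Draw $M=\lceil16N^{2k}/\alpha^2\rceil$ independent centres $z_j$ from $\mu$. Put $w(y)=M^{-1}\sum_jW(y,z_j)$. By (4), $\mathbb E|w(Y)-1|\le N^k/\sqrt M\le\alpha/4$. Since $W\ge0$,

$$\frac1M\sum_jW(Y,z_j)b(Y,z_j)\le\max_jb(Y,z_j)+2|w(Y)-1|.$$

Taking expectations shows that some choice of centres has $\mathbb E\max_jb(Y,z_j)\ge\alpha/2$. Let $Z$ be the first maximising index. Then

$$\alpha/2\le\mathbb E_\theta\mathbb E\big\langle\mathbb E[f_\theta(Y)\mid Z],f_\theta(z_Z)\big\rangle\le\sqrt2\;\mathbb E_\theta\mathbb E\big\|\mathbb E[f_\theta(Y)\mid Z]\big\|_2.$$

Each $(xx^\top)^{\otimes k}$ has unit Frobenius norm. The last norm is therefore at most the $L^1$ distance between the conditional law of $X$ given $Z$ and its marginal law. Pinsker's inequality gives $\mathbb E_\theta I(X:Z)\ge\alpha^2/16$. Finally, $N\le4(18n/\varepsilon)^4$ and $n\ge2$ imply $M\le n^{C(d,\varepsilon)}$. □

### D.2 From accuracy to a homogeneous partition

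*Proof of Theorem 4.2.* Suppose an adaptive rule meets both accuracy requirements with $n$ prompts. Condition on the prompts and write

$$\psi_a=L^{1/2}e_a,\qquad\rho_a=\rho_{Y_a},\qquad u=\frac1n\operatorname{Tr}L^{1/2}.$$

**Step 1: the coin forces $u$ to be small.** Measuring $\psi_a$ in the standard basis returns $b$ with probability $(L^{1/2})_{ab}^2$. Use $X_b$ as a guess for $X_a$, with $a$ uniform. For coin outputs, the expected error probability is $(1-w)/2$, where $w=n^{-1}\sum_a(L^{1/2})_{aa}^2\ge u^2$. Data processing, Fano's inequality and concavity give

$$\mathbb E[\widehat G(\text{coin})\mid Y_1,\dots,Y_n]\le h_2\big((1-w)/2\big)\le\log2-u^4/2.$$

Thus $\mathbb Eu\le(2\varepsilon)^{1/4}$.

**Step 2: sampling error is then small for every generator.** Let $\bar\rho=n^{-1}\sum_a\rho_a\otimes\psi_a\psi_a^\top$ and $\Xi=n(\widehat\rho-\bar\rho)$. Conditional independence of the outputs gives

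$$\mathbb E\Xi^2=\sum_a(\rho_a-\rho_a^2)\otimes\psi_a\psi_a^\top\preceq I\otimes L.$$

Concavity and monotonicity of the trace square root yield $\mathbb E\|\Xi\|_1\le dnu$. Define

$$\Delta=S(A|B)_{\bar\rho}-\frac1n\sum_aS(\rho_a).$$

By (F1) and accuracy on the family, averaging also over the prompts,

$$\mathbb E_\theta\mathbb E\Delta\le\varepsilon_1:=\varepsilon+F_d\big(d(2\varepsilon)^{1/4}/2\big).$$

**Step 3: most prompts have a similar neighbour.** Extend $\bar\rho$ by a classical register $J$ holding the index $a$. Then $\Delta=I(A:J|B)\ge0$. Apply the channel from (F3), discard $B$ and measure $J$. This defines a measurement $(E_b)$ on $B$ and a stochastic matrix $T_{ab}=\langle\psi_a,E_b\psi_a\rangle$, both independent of $\theta$. They satisfy

$$\frac1n\sum_b\Big\|\rho_b-\sum_aT_{ab}\rho_a\Big\|_1\le2\sqrt\Delta.$$

The same inequality for a trivial system $A$ shows that $T$ is doubly stochastic. Hence

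$$\frac1n\sum_{a,b}T_{ab}\|\rho_a-\rho_b\|_2^2=\frac2n\sum_b\Big\langle\rho_b,\ \rho_b-\sum_aT_{ab}\rho_a\Big\rangle\le4\sqrt\Delta.$$

Since $\psi_a\psi_a^\top\preceq L$ is a projection, operator monotonicity of the square root gives $\psi_a\psi_a^\top\preceq L^{1/2}$. It follows that $\sum_aT_{aa}\le\operatorname{Tr}L^{1/2}=nu$.

Put $\varrho(y,z)=\mathbb E_\theta\|\rho_y^\theta-\rho_z^\theta\|_2^2\le2$. The last two bounds imply

$$\frac1n\sum_a\min_{b\ne a}\varrho(Y_a,Y_b)\le4\sqrt{\mathbb E_\theta\Delta}+2u.$$

Averaging over the prompts and using exchangeability,

$$\mathbb E\min_{b\ge2}\varrho(Y_1,Y_b)\le\varepsilon_2:=4\sqrt{\varepsilon_1}+2(2\varepsilon)^{1/4}.$$

**Step 4: form the partition.** Fix values of $Y_2,\dots,Y_n$ for which the expectation over $Y_1$ is at most $\varepsilon_2$. Assign each prompt to its nearest centre under $\varrho$. Cell means minimise squared error, so

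$$\mathbb E_\theta\mathbb E\big\|\rho_Y-\mathbb E[\rho_Y\mid Z]\big\|_2^2\le\varepsilon_2.$$

By (F1), $\mathbb E_\theta[H_Z-H_{\rm post}]\le F_d(\sqrt{d\varepsilon_2}/2)$. Substituting $\varepsilon_1$ and $\varepsilon_2$, this is $O_d(\varepsilon^{1/16}\log^{5/4}(e/\varepsilon))$, which is at most $C_d\varepsilon^{1/17}$. The partition has fewer than $n$ cells. □

## E Analysis of the hat-matrix score

### E.1 A least-squares representation

Let $\mathcal V$ consist of the tuples $g=(g_1,\dots,g_n)$ of $d\times d$ matrices for which each entry, viewed as a vector in $\mathbb R^n$, lies in the range of $P$. An $n\times n$ matrix acts on such tuples through the index $a$, and tuples carry the Frobenius inner product. Define

$$\mathcal L_s(x,g_a)=\|x-g_ax\|^2+s\|g_a\|_2^2,$$

$$J_s=\min_{g\in\mathcal V}\Big\{\sum_a\mathcal L_s(X_a,g_a)+s\langle g,(P^{-1}-I)g\rangle\Big\},\qquad J_s^\star=\sum_a\mathcal L_s(X_a,R_s(Y_a)).$$

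We compare $\widehat H_P$ with the oracle average

$$\widehat H_\star=-\frac1n\sum_a\langle X_a,(\log\rho_{Y_a})X_a\rangle.$$

It has mean $H_{\rm post}$. Its variance is at most $\mathbb E\operatorname{Tr}[\rho_Y\log^2\rho_Y]/n$. Lemma A.1, applied to minus the logarithm of an eigenvalue drawn with its own weight, bounds this by $\log^2(d+2)/n$.

**Lemma E.1.** *Almost surely,*

$$\widehat H_P-\widehat H_\star=\int_0^\infty\frac{J_s-J_s^\star}{ns}\,ds.$$

*For every generator, $\mathbb E[\widehat H_P-\widehat H_\star\mid Y_1,\dots,Y_n]\ge-(d-1)\operatorname{Tr}P/n$.*

*Proof.* Parametrise $g_a=\sum_j(P^{1/2})_{aj}W_j$. The least value of $\sum_j\|W_j\|_2^2$ for a given $g$ is $\langle g,P^{-1}g\rangle$. Thus $J_s$ is the optimal value of a ridge regression with targets $X_a$, Gram matrix $K\circ P$ and penalty $s$:

$$J_s=s\operatorname{Tr}\big[K(K\circ P+s)^{-1}\big].$$

The range assumption gives $P\succeq c\mathbf 1\mathbf 1^\top$ for some $c>0$, so $cK\preceq K\circ P\preceq I$ by the Schur product theorem. Also,

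$$\mathcal L_s(x,R_s(y))/s=s\langle x,(\rho_y+s)^{-2}x\rangle+\operatorname{Tr}R_s(y)^2.$$

Almost surely $X_a$ lies in the support of $\rho_{Y_a}$. Integrating eigenvalue by eigenvalue gives

$$\widehat H_P=\int_0^\infty\Big[\frac{J_s}{ns}-\frac1{1+s}\Big]ds,\qquad\widehat H_\star=\int_0^\infty\Big[\frac{J_s^\star}{ns}-\frac1{1+s}\Big]ds.$$

This proves the identity. Given the prompts, both integrands have bounded expected absolute value on $(0,1]$ and are $O(s^{-2})$ on $[1,\infty)$. Fubini's theorem therefore applies.

Fix $s$ and the prompts. Write $\rho_a=\rho_{Y_a}$, $R_a=R_s(Y_a)$ and $\xi_a=(I-R_a)(X_aX_a^\top-\rho_a)$. The $\xi_a$ are independent and centred. Since $sR_a=(I-R_a)\rho_a$, expanding the square gives

$$\mathcal L_s(X_a,g_a)\ge\mathcal L_s(X_a,R_a)-2\langle\xi_a,g_a-R_a\rangle+s\|g_a-R_a\|_2^2.$$

Sum over $a$, add the penalty and minimise over $g\in\mathcal V$:

$$J_s-J_s^\star\ge-\frac1s\langle\xi,P\xi\rangle+2\langle\xi,(I-P)R\rangle+s\langle R,(I-P)R\rangle.$$

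The middle term has mean zero and the last is nonnegative. Hence $\mathbb E(J_s-J_s^\star)\ge-s^{-1}\sum_aP_{aa}\mathbb E\|\xi_a\|_2^2$. If $t_j$ are the positive eigenvalues of $\rho_a$, then

$$\int_0^\infty\frac{\mathbb E\|\xi_a\|_2^2}{s^2}\,ds=\sum_j\int_0^\infty\frac{t_j(1-t_j)}{(t_j+s)^2}\,ds=\sum_j(1-t_j)\le d-1.$$

This proves the inequality. □

### E.2 Rates and consistency

*Proof of Theorem 5.1.* Lemma E.1, the variance bound and $|x|=2x_+-x$ give

$$\mathbb E|\widehat H_P-H_{\rm post}|\le2\,\mathbb E(\widehat H_P-\widehat H_\star)_++\frac{(d-1)\,\mathbb E\operatorname{Tr}P}n+\frac{\log(d+2)}{\sqrt n}.\tag{7}$$

In (c), the tuple $(R_s(Y_a))_a$ lies in $\mathcal V$ and has zero penalty. Thus $\widehat H_P\le\widehat H_\star$, while $\operatorname{Tr}P\le M$. Lemma E.1 and (7) give both claims.

For the ridge matrix, $\operatorname{Tr}P\le n/\lambda$, and $P^{-1}-I=\lambda L^{-1}$ on the range of $L$. The evaluations of any matrix function $g$ with entries in $\mathcal H$ lie in $\mathcal V$ and satisfy $\langle g,L^{-1}g\rangle\le\|g\|_{\mathcal H}^2$. Therefore

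$$J_s\le\sum_a\mathcal L_s(X_a,g(Y_a))+s\lambda\|g\|_{\mathcal H}^2.\tag{8}$$

Taking $g=R_s$ gives $\widehat H_P-\widehat H_\star\le\lambda B/n$, and (7) proves (b).

For (a), fix $s$. By (8),

$$\limsup_n\frac{\mathbb E(J_s-J_s^\star)_+}{ns}\le\frac1s\,\mathbb E\big|\mathcal L_s(X,g(Y))-\mathcal L_s(X,R_s(Y))\big|.$$

The right side tends to zero as $g\to R_s$ in $L^2(\mu)$, which density permits. For $s\le1$, the choice $g=I$ bounds $(J_s-J_s^\star)_+/(ns)$ by $d(1+\lambda\|1\|_{\mathcal H}^2/n)$. For $s\ge1$, the choice $g=0$ bounds it by $1/s-s/(1+s)^2\le2/s^2$. Dominated convergence gives $\mathbb E(\widehat H_P-\widehat H_\star)_+\to0$, and (7) proves (a). □

*Proof of Corollary 5.2.* On the cube, the kernel equals $\prod_i(a+b\,y_iz_i)$, with $a=(1+e^{-1/p})/2$ and $b=1-a$. The character on a set $\mathcal I$ thus has squared $\mathcal H$-norm $a^{-p}(a/b)^{|\mathcal I|}$, and distinct characters are orthogonal in $\mathcal H$.

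We have $a^{-p}\le e^{1/2}<2$ and $b/a=\tanh(1/(2p))\ge1/(3p)$. Every entry of $R_s$ depends on at most $r$ coordinates, so

$$B\le2(3p)^r\,\mathbb E\int_0^\infty\operatorname{Tr}R_s(Y)^2\,ds=2(3p)^r.$$

Substitute the stated $\lambda$ into Theorem 5.1(b), and use $\log(d+2)\le\sqrt d$. □
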